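# On Learnability by Polynomial-Size Circuits for Convex Hulls and Spheres of Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [15], Kulkarni showed that a concept class which is learnable under each of finitely many distributions is learnable under all of their mixtures. He also showed that learnability throughout a sphere of distributions of positive radius implies learnability under every distribution. Neither result limits the computation done by the learner.

In this report, we ask how far these results extend when concepts and learners are both (nonuniform) circuits of polynomial size. The first result extends, for arbitrary distributions. All mixtures of $r$ out of $n$ fixed distributions can be handled by one circuit whose size is nearly linear in $n$ and polynomial in the other parameters. If one-way functions exist, then size $n$ is necessary already for $r=2$, with $n$ any polynomial, and the collections of components whose mixtures are learnable can form exactly the union-closed families. The second result does not extend. Under the decisional Diffie-Hellman assumption, every radius in $(0,\frac12]$ is the exact level of contamination of the uniform distribution at which some class ceases to be learnable.

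## 1 Introduction

In Valiant's framework [21], a learner must approximate an unknown concept from random labeled examples using a polynomial amount of computation. Benedek and Itai [2] studied the case of a known distribution, and conjectured that uniformly bounded metric entropy characterizes learnability for a class of distributions. Kulkarni [15] verified the conjecture for convex hulls of finitely many distributions and for spheres around one distribution. The conjecture is false in general [8], but it holds for totally bounded classes and for classes with an interior point [16]. See [14] for a recent account.

This work counts only examples. For instance, the learner for a convex hull in [15] searches a cover that may be exponentially large, even if each vertex has a fast learner. To use the fast learners, one would like to sort the examples according to the vertex that produced them. However, the vertices may overlap, and their densities may be intractable.

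The closest computational results that we know are the lifting theorems of Blanc et al. [3, 4]. These give uniform algorithms for a distribution which splits, along subcubes, into unknown members of a learnable family. We consider the setting of [15], in which the components are fixed but have no such structure.

Section 2 contains definitions and the previous results that we use. In Section 3, we prove the convex hull result for circuits. In Section 4, we show that it cannot be taken much further. Assuming one-way functions, its dependence on the number of vertices is essentially optimal, and we determine which parts of a convex hull can be learnable. Further examples account for the other restrictions in the result. In Section 5, we construct classes, under cryptographic assumptions, whose learnability on a sphere ends at a prescribed radius. Section 6 gives a summary.

## 2 Definitions and Previous Results

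In this section, we describe the classes of distributions, the model of computation, and the assumptions used in the lower bounds.

We identify a concept $c\subseteq X$ with its indicator function and write $P(g)$ for the expectation of $g$ under $P$. For a probability vector $\lambda$, let $P_\lambda=\sum_j\lambda_jP_j$. The set of all $P_\lambda$ is $conv(P_1,\ldots,P_n)$, and those with at most $r$ nonzero weights form $conv_r(P_1,\ldots,P_n)$. The two spheres of [15] are

$$\mathcal P_l(P_0,\rho)=\{(1-\rho)P_0+\rho P: P\text{ arbitrary}\},\qquad \mathcal P_v(P_0,\rho)=\{P:\sup_A|P(A)-P_0(A)|\le\rho\}.$$

Labels are always correct. The following is from Propositions 4 and 6 of [15], where any function of the sample is allowed as a learner.

**Theorem 1** *Let $C$ be a concept class.*

*(i) $C$ is learnable for $conv(P_1,\ldots,P_n)$ iff it is learnable for each $P_j$.*

*(ii) For $\rho>0$, $C$ is learnable for either sphere of radius $\rho$ iff it is learnable for all distributions.*

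From now on, $X$ is a set of binary strings of a common length. Circuits may use all gates with at most two arguments, and their *size* counts inputs, constants, and gates.

**Definition 1 (Learner)** *A learner is a circuit whose inputs are a labeled $m$-sample, some fair random bits, and a test point $x$. Given the sample and the random bits, its hypothesis $h$ is the set of $x$ on which it outputs 1. It has error $\epsilon$ for $C$ with respect to $\mathcal P$ if, for all $c\in C$ and $P\in\mathcal P$, the expectation of $P(c\Delta h)$ is at most $\epsilon$ when the sample is drawn from $P^m$ and labeled by $c$.*

**Definition 2 (Polynomial Learnability)** *Let $X$, $C$, and $\mathcal P$ depend on an integer parameter $d$. We call $C$ a polynomial class if its concepts have circuits of size $d^{O(1)}$. It is polynomially learnable for $\mathcal P$ if for all $d$ and $\epsilon$ there is a learner with error $\epsilon$ and size polynomial in $d$ and $1/\epsilon$.*

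By Markov's inequality, error $\epsilon\delta$ gives accuracy $\epsilon$ with confidence $1-\delta$. The learner may depend arbitrarily on $\mathcal P$, as in [15], but this knowledge must now fit in a small circuit. Its hypothesis need not belong to $C$.

If NP has polynomial-size circuits, then every polynomial class is polynomially learnable for all distributions [5]. Lower bounds for such classes therefore require assumptions. All of ours concern security against polynomial-size circuits. A quantity is *negligible* if it is $d^{-\omega(1)}$, and two random objects are *indistinguishable* if such circuits tell them apart with only negligible advantage. We use the following result of [10, 13].

**Theorem 2** *If one-way functions exist, there are functions $F_y:\{0,1\}^d\to\{0,1\}$, computable in polynomial time given the key $y\in\{0,1\}^d$, such that oracle access to $F_y$ for a random $y$ is indistinguishable from access to a random function.*

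The *decisional Diffie-Hellman (DDH) assumption* asks for groups $G$ of prime order $q\ge2^d$, with generator $g$ and polynomial-size circuits for multiplication, in which $(g^a,g^b,g^{ab})$ for random $a,b$ is indistinguishable from a uniform triple. It has the following consequence [6, 19].

**Theorem 3** *Assume DDH, and let $m,N$ be polynomial in $d$. For independent uniform $r_1,\ldots,r_m,v_1,\ldots,v_N\in\mathbf Z_q$, the matrix $(g^{r_jv_i})$ is indistinguishable from a uniform matrix over $G$.*

Finally, we need a list-decodable code [12].

**Theorem 4** *For every $k\ge2$ there is an injective map $E:\{0,1\}^k\to\{0,1\}^N$, with $N=k^{O(1)}$ and computable in polynomial time, with the following property. Given any word of length $N$, one can list in polynomial time all $y$ such that $E(y)$ agrees with it in at least $(\frac12+\frac1k)N$ places.*

## 3 Polynomial Learnability for a Convex Hull

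In this section we extend Theorem 1(i) to circuits, with no unproved assumption. The examples need not be sorted correctly. It is enough to sort them so that the given learners cannot notice the difference.

The first lemma replaces the true densities by easily computed ones. It is a version of the regularity argument of Trevisan, Tulsiani, and Vadhan [20]. Tests which see the output of the approximation appear in [9], and related approximations of densities appear in [11].

**Lemma 1** *Suppose $P_j\le KP_0$ for $j=1,\ldots,n$, where $K\ge2$. Let $0<\gamma\le1$, let $R=\lceil6\gamma^{-2}\ln K\rceil$, and let $S$ be at least the length of an instance. There are integer-valued functions $v_j$ with $|v_j|\le R$, computed together by a circuit of size $O(nR(S+\log R))$, such that $w_j=(1+\gamma/2)^{v_j}$ satisfies $w_j\le2K$ and*

$$|P_j(T)-P_0(w_jT)|\le\gamma \tag{1}$$

*for every $j$ and every test $T$. Here a test is a circuit of size at most $S$ which reads some of the bits of $x,v_1(x),\ldots,v_n(x)$.*

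**Proof:** Put $\beta=\gamma/2$, start with all $v_j=0$, and let $\Phi_j=P_0(w_j)-P_j(\ln w_j)$. Initially $\Phi_j=1$. If $p\le K$ is the density of $P_j$ with respect to $P_0$, then $w-p\ln w\ge p-p\ln p$ for all $w>0$. Hence $\Phi_j\ge1-\ln K$ at all times.

Suppose that (1) fails for $j$ and $T$, and write $a=P_j(T)$ and $b=P_0(w_jT)$. If $a-b>\gamma$, first restrict $T$ to the points where $w_j\le K$, which does not decrease $a-b$. Then add $T$ to $v_j$. This preserves $w_j\le2K$ and changes $\Phi_j$ by

$$\beta b-a\ln(1+\beta)\le-\beta\gamma+\beta^2/2\le-\gamma^2/6.$$

If $b-a>\gamma$, subtract $T$ from $v_j$. This changes $\Phi_j$ by

$$a\ln(1+\beta)-\frac{\beta b}{1+\beta}\le\frac{\beta(\beta-\gamma)}{1+\beta}\le-\gamma^2/6.$$

So each $v_j$ is updated at most $R$ times. An update appends one copy of $T$ and $O(\log R)$ further gates to the current circuit, which gives the size bound. ∎

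By averaging, (1) also holds for the acceptance probability of a randomized test. The next lemma is the usual hybrid argument.

**Lemma 2** *Let $f$ be a learner of size at most $t$ and $c$ a concept of size at most $s$. Suppose $|P(D)-P'(D)|\le\delta$ for all circuits $D$ on $X$ of size at most $s+t+1$. Drawing some or all of the sample and test points from $P'$ instead of $P$ changes the probability that $f$ misclassifies the test point by at most $t\delta$.*

**Proof:** There are at most $t$ points. Change their distributions one at a time. With the other points and the random bits fixed, the indicator of a mistake is computed from the remaining point by $c$, $f$, and one more gate. ∎

We can now prove the main positive result.

**Proposition 1** *Let $P_1,\ldots,P_n$ be arbitrary distributions, $n\ge2$, and let every concept in $C$ have a circuit of size at most $s$. Suppose that for each $i$ there is a learner $f_i$ of size at most $t$ with error $\epsilon$ with respect to $P_i$. Then for $1\le r\le n$ and $0<\theta\le1$ there is a learner with error $\epsilon+\theta$ with respect to $conv_r(P_1,\ldots,P_n)$ and size at most*

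$$n\cdot \mathrm{poly}(r,s,t,\log n,1/\theta).$$

**Proof:** We may assume that $1/\theta$ is an integer. In this proof, 'polynomial' refers to the five arguments above. Set

$$\eta=\Big(\frac{\theta}{108t}\Big)^2,\qquad L=\frac{3r}{\eta},\qquad\gamma=\frac\eta L,\qquad\alpha=\frac{\eta}{2L^2}.$$

Apply Lemma 1 with $P_0=\frac1n\sum_jP_j$ and $K=n$, and put $k=\lceil4R/(\alpha\eta)\rceil+1$. Each test used below reads at most $k+1$ of the $v_j$, does arithmetic on rationals of polynomial length, and contains at most $k$ circuits of size $s+t+1$. Since $R$ and $k$ do not depend on $S$, we can choose a polynomial $S$ which covers all of these tests.

For a probability vector $u$, write $W_u=\sum_ju_jw_j$. Let $Q=P_\lambda$ be the unknown distribution. By (1), every test satisfies

$$|Q(T)-P_0(W_\lambda T)|\le\gamma. \tag{2}$$

Also, the constant test gives $|P_0(w_j)-1|\le\eta$ for each $j$.

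*Step 1: choosing weights.* We fit a mixture greedily, in the manner of [17]. Start with the unit vector $u=e_1$. In each of at most $k$ rounds, use fresh examples to estimate

$$a_j=Q\big(\min(w_j/W_u,L)\big),\qquad j=1,\ldots,n.$$

If some estimate exceeds $1+2\eta$, replace $u$ by $(1-\alpha)u+\alpha e_j$ for one such $j$. Otherwise stop. By Hoeffding's inequality, polynomially many examples make all estimates accurate to within $\eta$, except with probability $\theta/3$. Assume that they are accurate.

Since $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$, an update increases $Q(\ln W_u)$ by at least $\alpha(a_j-1)-\alpha^2L^2\ge\alpha\eta/2$. As $|\ln W_u|\le R$, the procedure stops after fewer than $k$ updates. The final $u$ has at most $k$ nonzero entries, and $a_j\le1+3\eta$ for all $j$. Fix this $u$ and write $W=W_u$.

*Step 2: $W$ is close to $W_\lambda$.* The function $\min(w_j/W,L)/L$ is an average of threshold tests. So (2) gives

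$$P_0\big(W_\lambda\min(w_j/W,L)\big)\le1+4\eta. \tag{3}$$

Let $V$ be the sum of $\lambda_jw_j$ over those $j$ with $\lambda_j\ge3/L$. The omitted weights total at most $3r/L=\eta$. Therefore $1-2\eta\le P_0(V)\le1+\eta$ and $P_0(W_\lambda-V)\le2\eta$.

We have $\sum_j\lambda_j\min(w_j/W,L)\ge\min(V/W,3)$, since a retained term which is truncated already contributes 3. Averaging (3) with weights $\lambda_j$ and using $V\le W_\lambda$, we get $P_0(V\min(V/W,3))\le1+4\eta$.

For all $z>0$ we have $(1-1/z)_+^2\le\min(z,3)+1/z-2$. Taking $z=V/W$ gives

$$P_0\big(V(1-W/V)_+^2\big)\le(1+4\eta)+(1+\eta)-2(1-2\eta)=9\eta.$$

By the Cauchy-Schwarz inequality, $P_0((V-W)_+)\le4\sqrt\eta$. Hence

$$P_0(|W-W_\lambda|)\le2P_0((V-W)_+)+P_0(W-V)+P_0(W_\lambda-V)\le13\sqrt\eta. \tag{4}$$

*Step 3: sorting and predicting.* Take $M=3kt/\theta$ fresh examples. Independently give each of them, and the test point, a random index in the support of $u$. A point $x$ gets index $i$ with probability $\pi_i(x)$, where

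$$\sum_i\big|\pi_i(x)-u_iw_i(x)/W(x)\big|\le\gamma.$$

The tolerance allows the choice to be made with fair bits. If the test point gets index $i$, classify it by running $f_i$ on the first examples with index $i$. If there are too few of these, output 0. This weighting is the combining rule of [18], with $w_i$ in place of the true density.

Let $D_i$ be any circuits on $X$ of size at most $s+t+1$. Consider the five quantities

$$Q(\pi_iD_i),\quad P_0(W_\lambda\pi_iD_i),\quad P_0(W\pi_iD_i),\quad u_iP_0(w_iD_i),\quad u_iP_i(D_i).$$

We bound the absolute differences of consecutive quantities, summed over $i$. For any set $I$, the function $\sum_{i\in I}\pi_iD_i$ is the acceptance probability of a randomized test. Applying (2) to the positive and negative differences separately bounds the first sum by $2\gamma$. The second is at most $13\sqrt\eta$ by (4). The third is at most $\gamma P_0(W)\le2\gamma$, and the fourth is at most $\gamma$ by (1). Thus

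$$\sum_i|Q(\pi_iD_i)-u_iP_i(D_i)|\le18\sqrt\eta. \tag{5}$$

Let $q_i=Q(\pi_i)$. For $q_i>0$, let $Q_i$ be the distribution of a point given that its index is $i$, and let $\delta_i$ be the maximum of $|Q_i(D)-P_i(D)|$ over circuits of size at most $s+t+1$. Use (5) once with maximizing circuits and once with all $D_i=1$. This gives $\sum_iq_i\delta_i\le36\sqrt\eta$.

Indices that occur at most $t$ times account for at most $kt$ of the $M+1$ points. By symmetry, the test point has too few examples with probability at most $kt/(M+1)\le\theta/3$. Given all the indices, the points are independent, and those with index $i$ have distribution $Q_i$. So if the test point has index $i$ and enough examples, Lemma 2 bounds the probability of a mistake by $\epsilon+t\delta_i$. The total error is at most

$$\theta/3+\theta/3+\epsilon+36t\sqrt\eta=\epsilon+\theta.$$

Finally, the learner evaluates $(v_1,\ldots,v_n)$ at polynomially many points, makes polynomially many passes over the $n$ indices, and contains one copy of each $f_i$. Its size is therefore $n$ times a polynomial. ∎

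Taking $r=n$ gives the analogue of Theorem 1(i).

**Corollary 1** *Let $C$ be a polynomial class and $n=d^{O(1)}$. The following are equivalent:*

*(i) $C$ is polynomially learnable for each of $P_1,\ldots,P_n$, with a common polynomial bound.*

*(ii) $C$ is polynomially learnable for $conv(P_1,\ldots,P_n)$.*

Note that the $P_i$ need not have efficient samplers or efficiently computable densities. The same method allows an arbitrary bounded reweighting of a fixed distribution.

**Proposition 2** *Let $P\le KQ$ and $Q\le KP$, with $K\ge2$, and let the concepts of $C$ have size at most $s$. If $C$ has a learner of size $t$ and error $\epsilon$ for $P$, then for $0<\theta\le1$ it has a learner of size $\mathrm{poly}(s,t,K,1/\theta)$ and error $K\epsilon+\theta$ for $Q$.*

**Proof:** Apply Lemma 1 with $n=1$, $P_0=Q$, $P_1=P$, $S=s+t+1$, and $1/\gamma=\lceil5Kt/\theta\rceil$. Keep an example $x$ with probability $\pi(x)$, where $|2K\pi-w_1|\le\gamma$. Then $|2KQ(\pi D)-P(D)|\le2\gamma$ for every circuit $D$ of size at most $S$, including $D=1$. So the distribution $P'$ of a kept example satisfies $|P'(D)-P(D)|\le4\gamma$.

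An example is kept with probability at least $1/(4K)$. Thus polynomially many examples supply the given learner, except with probability $\gamma$. By Lemma 2, its hypothesis has expected error at most $\epsilon+5t\gamma$ under $P$, and hence at most $K\epsilon+\theta$ under $Q$. ∎

## 4 Lower Bounds and Examples for Convex Hulls

In this section we show how far the preceding results can be improved. We begin with the factor $n$ in Proposition 1.

**Proposition 3** *Assume that one-way functions exist. There is a polynomial $p$ such that for every constant $a$, all sufficiently large $d$, and every even $n$ with $2\le n\le d^a$, there are distributions $P_1,\ldots,P_n$ and a class $C$ of concepts of size at most $p(d)$ with the following properties:*

*(i) A single learner of size $O(d)$, using one example, has error 0 for every $P_i$.*

*(ii) Every learner with error $\frac14$ for $conv_2(P_1,\ldots,P_n)$ has size greater than $n$.*

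**Proof:** Instances are triples $(i,z,b)$ with $1\le i\le n/2$, $z\in\{0,1\}^d$, and $b\in\{0,1\}$, where $i$ is written with $d$ bits. Those with a given $i$ form the $i$th block. Choose independent random keys $y_i$, and let $C$ consist of the concepts

$$c_i=\{(i,z,b):b=F_{y_i}(z)\}.$$

For each $i$, take the uniform distribution on $c_i$ and the uniform distribution on the rest of its block. Every concept is constant on the support of each of these $n$ distributions. Repeating the label of one example therefore proves (i).

The average of the two distributions in block $i$ is the uniform distribution $U_i$ on the block. Fix $i$ and a learner $f$ of size at most $d^a$. Call a key *good* if, with this key as $y_i$, $f$ has error $\frac14$ for $c_i$ under $U_i$. Let $\nu$ be the largest fraction of good keys over all such $f$ and $i$.

We claim that $\nu$ is negligible. Given an oracle in place of $F_{y_i}$, run $d$ independent trials of the maximizing $f$, and accept if it makes at most $3d/8$ mistakes. A good key is accepted with probability at least $\frac13$, by Markov's inequality. For a random function, the mistakes are independent fair bits provided that the sampled strings $z$ are distinct. So a random function is accepted with negligible probability, and Theorem 2 proves the claim.

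There are at most $(An)^{An}$ learners of size at most $n$, for an absolute constant $A$. Since the keys are independent, the probability that one of these learners has error $\frac14$ in every block is at most $(An)^{An}\nu^{n/2}$. This is less than 1 once $\nu<(Ad^a)^{-2A}$. Hence some choice of keys satisfies (ii). ∎

Since $p$ does not depend on $a$, the factor $n$ in Proposition 1 cannot be replaced by any smaller power of $n$. Also, letting $a$ grow sufficiently slowly with $d$ shows that Corollary 1 fails for every bound on $n$ which is not polynomial. In particular, a polynomial class can be learnable from one example for a family of distributions, and yet not polynomially learnable for mixtures of two members. Thus lifting theorems like those of [3, 4] cannot hold for arbitrary mixtures from a family.

Next we ask which points of a convex hull can be learnable. For unrestricted learners they form a face, possibly empty. This follows from Theorem 1(i) and the entropy criterion of [2], since $P_\lambda(c\Delta c')\ge\lambda_iP_i(c\Delta c')$. For circuits the answer is different.

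**Proposition 4** *Let $n$ and the weight vectors $\lambda$ below be independent of $d$.*

*(i) For every polynomial class $C$ and all $P_1,\ldots,P_n$, there is a union-closed family $\mathcal F$ of nonempty subsets of $\{1,\ldots,n\}$ such that $C$ is polynomially learnable for $P_\lambda$ iff the support of $\lambda$ belongs to $\mathcal F$.*

*(ii) If one-way functions exist, every such family $\mathcal F$ occurs.*

**Proof:** (i) Mixtures whose weights have the same support are within a constant factor of each other. By Proposition 2, polynomial learnability depends only on the support. If it holds for $P_\lambda$ and $P_\mu$, then by Corollary 1 it holds for their average, whose weights are supported on the union.

(ii) We use the secret sharing scheme of [1]. A concept is specified by keys $y_1,\ldots,y_n$ and, for each pair with $i\in A\in\mathcal F$, by strings $z_{i,A,j}$ $(j\in A)$ whose bitwise sum modulo 2 is $y_i$. The instance space has $n$ blocks. Block $j$ contains a cube $\{0,1\}^d$, on which the concept is $F_{y_j}$. It also contains a table, consisting of a dummy point labeled 0 and one point for each bit of each string $z_{i,A,j}$, labeled by that bit. Let $P_j$ be uniform on this cube with probability $\frac12$ and uniform on this table otherwise.

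Let $B$ be the support of $\lambda$. If $B\in\mathcal F$, then polynomially many examples reveal the tables of all blocks in $B$ with probability at least $1-\epsilon$. These tables give $y_i$ for every $i\in B$, and hence the concept on the support of $P_\lambda$.

Suppose $B\notin\mathcal F$. Since $\mathcal F$ is union-closed, some $i\in B$ lies in no member of $\mathcal F$ contained in $B$. Choose the keys and strings uniformly subject to the constraints. Every sum which gives $y_i$ has a term outside $B$, so the tables in $B$ and the other keys are jointly independent of $y_i$. Labeled examples can thus be simulated with an oracle for $F_{y_i}$. A learner with error $\lambda_i/5$ would predict $F_{y_i}$ at a new random point with probability at least $\frac35$. By Theorem 2, it cannot have polynomial size. ∎

We close this section with three examples concerning the other restrictions in Proposition 1. Each uses only two distributions.

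First, the concepts must have small circuits. Let $C$ contain only the graph $c\subseteq\{0,1\}^{d+1}$ of a random Boolean function, and let $P_1,P_2$ be uniform on $c$ and on its complement. Each has a constant learner. A learner with error $\frac14$ for their average gives, on fixing its sample and random bits, a circuit within $\frac14$ of $c$. Any one circuit has this property with probability at most $\exp(-2^d/8)$. So for large $d$ and most $c$, no circuit of size $2^{d/2}$ has it.

Second, the learner cannot in general be found in polynomial time, even from circuits which sample $P_1$ and $P_2$. Here we assume a secure public-key bit encryption scheme without decryption errors. For every key pair $(pk,sk)$, include the concept consisting of all $(pk,e)$ such that $sk$ decrypts $e$ to 1. Given $pk$, let $P_1$ and $P_2$ output $pk$ together with a random encryption of 0 and of 1, respectively. Every concept is constant under each of these. Anyone who knows $pk$ can write down the samplers and generate labeled examples from their average. A procedure which produced a learner with error $\frac14$ for the average would therefore break the scheme.

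Third, the hypothesis cannot be required to lie in $C$, although it does in [15]. Let $\phi$ be a length-preserving one-way function. Let $X$ consist of three tables of $d$ points, and let the concepts be $(z,\ z\oplus\phi(y),\ y)$ for $y,z\in\{0,1\}^d$. Let $P_1,P_2$ be uniform on the first and second tables. Under either one, a learner can read the table and complete it to a concept with $y=0$. Under their average, a learner with error $1/(4d)$ gets both tables exactly right with probability at least $\frac12$. If its hypothesis is in $C$, the third table is then a preimage of $\phi(y)$. Examples with $z=0$ can be generated from $\phi(y)$ alone, so such a learner inverts $\phi$.

## 5 Critical Radii for Spheres of Distributions

By Theorem 1(ii), all spheres of positive radius are equivalent for unrestricted learners. In this section we show that for circuits the radius matters.

Both constructions use concepts which disclose an encoding of their own key, an idea found in [7]. In both, the learner computes a polynomially long list containing the target and selects a member consistent with a fresh sample. This works under any distribution [5]. It suffices to treat large $d$, since for bounded $d$ the list may be the whole class.

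**Proposition 5** *Assume that one-way functions exist, and let $0<\rho^*<1$. There are a polynomial class $C$ and a distribution $P_0$ such that, for constant $\rho$:*

*(i) $C$ is polynomially learnable for $\mathcal P_v(P_0,\rho)$ iff $\rho<\rho^*$.*

*(ii) $C$ is polynomially learnable for $\mathcal P_l(P_0,\rho)$ iff $\rho<1$.*

**Proof:** Take $E$ from Theorem 4 with $k=d$. The concept with key $y$ equals $E(y)$ on a table of $N$ points and $F_y$ on a cube $\{0,1\}^d$. Let $P_0$ be uniform on the table with probability $\rho^*$ and uniform on the cube otherwise. The uniform distribution on the cube lies in both $\mathcal P_v(P_0,\rho^*)$ and $\mathcal P_l(P_0,1)$. By Theorem 2, $C$ is not polynomially learnable for it.

Let $Q\in\mathcal P_v(P_0,\rho)$ with $\rho=(1-\kappa)\rho^*$ and $\kappa>0$. The fraction of table points with $Q$-probability below $\kappa\rho^*/(2N)$ is at most $(1-\kappa)/(1-\kappa/2)\le1-\kappa/2$. So, with high probability, a polynomial sample reveals at least a fraction $\kappa/2$ of the table. Fill in the remainder once with zeros and once with ones. One of these two words agrees with $E(y)$ in at least a fraction $\frac12+\frac\kappa4$ of its places, and Theorem 4 gives the required list. For $\mathcal P_l(P_0,\rho)$ with $\rho<1$, a polynomial sample reveals the whole table. ∎

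This construction works by deleting the informative examples. That is impossible in $\mathcal P_l(P_0,\rho)$ for $\rho<1$, where a constant fraction of the examples always comes from $P_0$. The added examples must instead conceal the informative ones, although all are correctly labeled. To arrange this, we adapt the encryption scheme of Boneh et al. [6], which remains secure when it encrypts its own key.

**Proposition 6** *Assume DDH, and let $0<\rho^*\le\frac12$. There is a polynomial class $C$ such that, with $U$ the uniform distribution on its instance space and $\rho$ constant, $C$ is polynomially learnable for $\mathcal P_l(U,\rho)$ iff $\rho<\rho^*$. At radius $\rho^*$, the worst-case error of every polynomial-size learner is at least $\frac12$ minus a negligible quantity.*

**Proof:** Take $E$ from Theorem 4 with $k=\lceil3\log_2q\rceil$. For a codeword $\sigma=E(y)$ and $a\in G^N$, let $H_\sigma(a)=\prod_ia_i^{\sigma_i}$. Define $p^*\in[0,\frac12)$ by $2(1-p^*)(1-\rho^*)=1$. Let $B$ consist of the first $\lfloor p^*q\rfloor+1$ elements of $G$ in lexicographic order, and put $p=|B|/q$. Then $p\to p^*$, and $p^*<p\le\frac12$ for large $d$.

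Let $X=\{1,\ldots,N\}\times G^N\times G$. The *type* of $(i,a,z)$ is 1 if $z/H_\sigma(a)\in B$ and 0 otherwise. The concept $c_\sigma$ labels this point by $\sigma_i$ plus its type, modulo 2. These concepts form a polynomial class $C$.

*Learning below $\rho^*$.* Let $Q=(1-\rho)U+\rho P$ with $\rho<\rho^*$. Let $b_i$ be $N$ times the integral of $(-1)^{c_\sigma}$, with respect to $Q$, over the points with first coordinate $i$. Under $U$ the type is 1 with probability $p$, independently of $i$. Therefore

$$\frac1N\sum_i\big|b_i-A(-1)^{\sigma_i}\big|\le\rho,\qquad\text{where }A=(1-\rho)(1-2p).$$

Since $A$ tends to $\rho^*(1-\rho)/(1-\rho^*)$, we have $A\ge\rho^*$ for large $d$. With high probability, a polynomial sample gives estimates $\hat b_i$ of all the $b_i$ to within $(\rho^*-\rho)/2$.

For a threshold $\tau$, form the word whose $i$th bit is 1 iff $\hat b_i<\tau$. If $\tau$ is uniform in $(-A,A)$, this bit differs from $\sigma_i$ with probability at most $|\hat b_i-A(-1)^{\sigma_i}|/(2A)$. So for some $\tau$, the fraction of wrong bits is at most the constant $(\rho+\rho^*)/(4\rho^*)<\frac12$. There are at most $N+1$ such words. Decoding all of them gives a list containing the target.

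*Hardness at $\rho^*$.* Let $Q_\sigma$ choose a type by a fair coin and then a uniform point of that type. Its density with respect to $U$ takes the values $1/(2p)$ and $1/(2(1-p))$. Both are at least $1-\rho^*$, so $Q_\sigma\in\mathcal P_l(U,\rho^*)$.

Choose $\sigma$ uniformly among the codewords. We first show, as in [6], that polynomially many pairs $(a,H_\sigma(a))$ with uniform $a$ are indistinguishable from uniform pairs. By Theorem 3, we may replace the $j$th vector $a$ by $(g^{r_jv_i})_i$. Its image is then $g^{r_j\langle v,\sigma\rangle}$. Two distinct codewords have the same inner product with $v$ with probability $1/q$. So, by the leftover hash lemma [13], $(v,\langle v,\sigma\rangle)$ is within $\frac12\sqrt{q2^{-k}}\le1/q$ of uniform in total variation. A second application of Theorem 3, with $N+1$ columns, proves the assertion.

Now transform each pair $(a,z)$ into a labeled point as follows. Choose independently a uniform index $i$, a fair bit $b$, and uniform elements $h_0\in G\setminus B$ and $h_1\in B$. Obtain $a'$ from $a$ by multiplying $a_i$ by $h_b/h_{1-b}$. Output the point $(i,a',zh_b)$ with label $b$.

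If $z=H_\sigma(a)$, then

$$zh_b/H_\sigma(a')=h_b\,(h_{1-b}/h_b)^{\sigma_i}=h_{b\oplus\sigma_i}.$$

The type is thus the fair bit $b\oplus\sigma_i$, and $a'$ is uniform and independent of $(i,b,h_0,h_1)$. So the point has distribution $Q_\sigma$, and $b$ is its correct label. If instead $(a,z)$ is uniform, then the point is uniform and independent of $b$.

Use this transformation to generate the sample and the test point for a polynomial-size learner. With uniform pairs, the learner errs with probability $\frac12$. Hence its error for $c_\sigma$ under $Q_\sigma$, averaged over $\sigma$, differs negligibly from $\frac12$. ∎

For small $\rho^*$, both values of the density of $Q_\sigma$ are close to 1. So, under DDH and for any constant $K>1$, the learner of Proposition 2 must be allowed to depend on $Q$. Each distribution within a factor $K$ of $U$ has its own polynomial-size learner for this class, but no polynomial-size learner serves all of them.

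## 6 Summary

We have examined the results of [15] for concepts and learners of polynomial circuit size. Learnability passes from polynomially many arbitrary distributions to their convex hull. If one-way functions exist, the nearly linear cost in the number of distributions is necessary even for mixtures of two, and the possible patterns of learnability on a fixed simplex are exactly the union-closed families. Under the same assumption, the equivalence of all spheres fails. A total variation sphere can have any critical radius in $(0,1)$ and, under DDH, a sphere $\mathcal P_l$ can have any critical radius in $(0,\frac12]$.

We have not optimized the polynomial in Proposition 1. We also do not know whether standard assumptions give a critical radius strictly between $\frac12$ and 1 for $\mathcal P_l$, or whether one-way functions suffice for Proposition 6.

## References

[1] Benaloh, J. and J. Leichter. Generalized secret sharing and monotone functions. *Proc. CRYPTO*, 1988.

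[2] Benedek, G.M. and A. Itai. Learnability with respect to fixed distributions. *Theoret. Comput. Sci.* 86(2), 1991.

[3] Blanc, G., J. Lange, A. Malik, L.-Y. Tan. Lifting uniform learners via distributional decomposition. *Proc. 55th ACM Symp. on Theory of Comp.*, 2023.

[4] Blanc, G., J. Lange, C. Strassle, L.-Y. Tan. A distributional-lifting theorem for PAC learning. arXiv:2506.16651, 2025.

[5] Blumer, A., A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. *Info. Proc. Let.* 24, 1987.

[6] Boneh, D., S. Halevi, M. Hamburg, R. Ostrovsky. Circular-secure encryption from decision Diffie-Hellman. *Proc. CRYPTO*, 2008.

[7] Decatur, S., O. Goldreich, D. Ron. Computational sample complexity. *SIAM J. Comput.* 29(3), 1999.

[8] Dudley, R.M., S.R. Kulkarni, T. Richardson, O. Zeitouni. A metric entropy bound is not sufficient for learnability. *IEEE Trans. Inform. Theory* 40(3), 1994.

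[9] Dwork, C., M.P. Kim, O. Reingold, G.N. Rothblum, G. Yona. Outcome indistinguishability. *Proc. 53rd ACM Symp. on Theory of Comp.*, 2021.

[10] Goldreich, O., S. Goldwasser, S. Micali. How to construct random functions. *J. ACM* 33(4), 1986.

[11] Gopalan, P., O. Reingold, V. Sharan, U. Wieder. Multicalibrated partitions for importance weights. *Proc. Algorithmic Learning Theory*, 2022.

[12] Guruswami, V. and M. Sudan. List decoding algorithms for certain concatenated codes. *Proc. 32nd ACM Symp. on Theory of Comp.*, 2000.

[13] Håstad, J., R. Impagliazzo, L.A. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.* 28(4), 1999.

[14] Hopkins, M., D.M. Kane, S. Lovett, G. Mahajan. Do PAC-learners learn the marginal distribution? *Proc. Algorithmic Learning Theory*, 2025.

[15] Kulkarni, S.R. On metric entropy, Vapnik-Chervonenkis dimension, and learnability for a class of distributions. Report LIDS-P-1910, M.I.T., 1989.

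[16] Kulkarni, S.R. and M. Vidyasagar. Learning decision rules for pattern classification under a family of probability measures. *IEEE Trans. Inform. Theory* 43(1), 1997.

[17] Li, J.Q. and A.R. Barron. Mixture density estimation. *Advances in Neural Information Processing Systems* 12, 1999.

[18] Mansour, Y., M. Mohri, A. Rostamizadeh. Domain adaptation with multiple sources. *Advances in Neural Information Processing Systems* 21, 2008.

[19] Naor, M. and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *J. ACM* 51(2), 2004.

[20] Trevisan, L., M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *Proc. 24th IEEE Conf. on Computational Complexity*, 2009.

[21] Valiant, L.G. A theory of the learnable. *Comm. ACM* 27(11), 1984.
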